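# The Discrepancy Principle with Kuiper Distances of Growing Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the discrepancy principle for kernel density estimation when the order $k$ of the Kuiper distance grows with the sample size. Under the true distribution this distance is close to $2\sqrt{k/n}$, and we use this noise level as the threshold. For smooth densities and second order kernels we prove that, if $n^{1/5}\ll k\ll n^{2/5}/\log n$, the ratio of the selected bandwidth to the Hellinger-optimal one converges almost surely to a constant that depends only on the kernel. Dividing by this constant gives an asymptotically optimal selector without a reference density or a pilot estimate. The threshold may also be the critical value of a test of any fixed level. We treat higher order kernels as well, prove a central limit theorem for the Kuiper distance, and show that neither exponent in the range of $k$ can be improved.

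## 1 Introduction

We ask which bandwidth the discrepancy principle selects when the distance between estimate and data becomes finer as the sample grows.

Let $X_1,\dots,X_n$ be iid with density $f$, distribution function $F$ and empirical distribution function $F_n$. Let $K$ be a kernel of order $\ell$. This means that $\int K=1$, the moments of orders $1,\dots,\ell-1$ vanish, and
$$c_K:=\frac{(-1)^\ell}{\ell!}\int u^\ell K(u)\,du\ne0 .$$
With $K_h=h^{-1}K(\cdot/h)$, we write
$$\hat f_h=\frac1n\sum_{i=1}^nK_h(\cdot-X_i),\qquad \hat F_n^h=F_n*K_h,\qquad f_h=f*K_h,\qquad F_h=F*K_h .$$
The *Kuiper distance of order $k$* on an interval $I$ is
$$d_k(F,G)=\sup\sum_{j=1}^k\big|(F-G)(v_j)-(F-G)(u_j)\big|,$$
where the supremum is over $u_1\le v_1\le\dots\le u_k\le v_k$ in $I$. For $I=\mathbb R$ this is the metric of Davies and Kovac (2004). Given a threshold $s(n)$, the *discrepancy principle* selects the smoothest estimate that is close enough to the data:
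$$\hat h=\sup\{h>0:\ d_k(F_n,\hat F_n^h)\le s(n)\}. \tag{1}$$

The principle goes back to Morozov (1966), whose threshold is the size of the noise. For densities, the corresponding choice is a quantile of the Kolmogorov or Kuiper statistic (Davies, 1995; Vapnik, 1998). It leads to bandwidths of too small an order. Indeed, Hjort and Walker (2001) show that an optimally smoothed estimate eventually leaves every Kolmogorov confidence band. Eggermont and LaRiccia (1996) restore the optimal order with a threshold $cn^{-2/5}$, which is asymptotically far above the noise level.

Mildenberger (2011) unifies these results and extends them to higher order kernels and to Kuiper distances of fixed order. His Theorem 3.3 shows that the limiting constant depends on $f$ through a functional different from the one in the optimal bandwidth. The threshold can therefore be calibrated only to a reference density (his Example 3.1). To our knowledge, no version of the principle has been shown to be asymptotically optimal over a nonparametric class of densities.

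We show that both defects disappear when $k$ grows at a suitable rate. For example, take the Epanechnikov kernel, $I=\mathbb R$, and
$$k=\lceil n^{1/3}\rceil,\qquad s(n)=2\sqrt{k/n}.$$
Then $6^{-1/5}\hat h$ is asymptotically optimal for the Hellinger risk, for every compactly supported $C^2$ density with $\int (f'')^2/f<\infty$. On a compact interval $I$ the corresponding statement holds, for instance, for all normal mixtures. The reason is that, to second order, $d_k$ behaves like a weighted residual sum of squares.

Our results have analogues in regression, where the discrepancy is a sum of squares by definition. Hall and Titterington (1987) compare residual-based choices with optimal ones, and Blanchard, Hoffmann and Reiß (2018) describe how fluctuations of the residual limit adaptation. The Hellinger-optimal bandwidth was studied by Kanazawa (1993), and Marron (1985) obtained asymptotic optimality for a related loss by modified cross-validation. Our main tool is the truncated variation. For Brownian motion with drift, its mean rate and central limit theorem are due to Łochowski and Miłoś (2013). The drift here is estimated from the same sample, and this produces an additional negative term which determines the bandwidth.

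In Section 2 we express the Kuiper distance through a reflected path. In Section 3 we expand the expected discrepancy, and in Section 4 we deduce the limit and the optimality of the bandwidth. Section 5 contains the central limit theorem and the negative results, and Section 6 concludes.

## 2 A representation of the Kuiper distance

In this section $I=[t_0,t_1]$ is compact and $Y=N-\nu$. Here $N$ is a finite sum of unit masses at distinct interior points of $I$, and $\nu$ is a finite signed measure without atoms. Let $D_k(Y)$ be the supremum of $\sum_{j\le k}|Y(I_j)|$ over disjoint intervals $I_j\subset I$. Because endpoints can be approximated, it does not matter whether the intervals are open, closed or half-open.

For a finite union of intervals $Q\subset I$, let $\#Q$ be the number of its components and $s_Q=2\cdot\mathbb 1_Q-1$. For $\varepsilon>0$ define
$$U_\varepsilon(Y)=\max_Q\{Y(Q)-\varepsilon\,\#Q\},$$
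$$\Psi_\varepsilon(Y)=2U_\varepsilon(Y)-Y(I)=\max_Q\Big\{\int_I s_Q\,dY-2\varepsilon\,\#Q\Big\}.$$
Thus $U_\varepsilon$ is the upward truncated variation. The maximum is attained, since only boundedly many components are relevant and $Y$ is upper semicontinuous in the endpoints of closed intervals. The function $\Psi_\varepsilon(Y)$ is convex in $\varepsilon$ and 1-Lipschitz in $Y$ for the total variation norm.

The first lemma rests on a concavity property known for maximum-scoring segments (Csűrös, 2004).

**Lemma 2.1.** *For $k\ge3$,*
$$\inf_{\varepsilon>0}\{\Psi_\varepsilon(Y)+(k-2)\varepsilon\}\le D_k(Y)\le\inf_{\varepsilon>0}\{\Psi_\varepsilon(Y)+(k+1)\varepsilon\}.$$

*Proof.* Given $k$ disjoint intervals, let $Q_+$ be the union of those with nonnegative mass and $Q_-$ the union of the others. Then
$$Y(Q_+)-Y(Q_-)=\tfrac12\int s_{Q_+}dY+\tfrac12\int s_{I\setminus Q_-}dY\le\Psi_\varepsilon(Y)+(k+1)\varepsilon .$$

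For the lower bound let $M_j=\sup_{\#Q\le j}Y(Q)$. Take two families of disjoint, possibly empty, half-open intervals, with $j-1$ and $j+1$ members. Sort all the left endpoints as $u_1\le\dots\le u_{2j}$ and all the right endpoints as $v_1\le\dots\le v_{2j}$. No point is covered three times, so $u_i\le v_i\le u_{i+2}$. Hence the intervals $(u_i,v_i]$ with odd $i$ are disjoint, and so are those with even $i$. This gives $M_{j-1}+M_{j+1}\le2M_j$.

So $M_j$ is concave and nondecreasing, which implies $M_j=\inf_\varepsilon(U_\varepsilon+j\varepsilon)$. Now use $D_{2j+1}\ge2M_j-Y(I)$ with $j=\lfloor(k-1)/2\rfloor$. ∎

For a function $z$ on $[0,\infty)$ with $z(0)=0$, put
$$W(z)=\sup_{u\ge0}\min\Big\{z(u),\,1+\inf_{v\le u}z(v)\Big\}\in[0,1].$$
Let $W_t(Y)$ be the value of $W$ at the backward path $u\mapsto Y([t-u,t)\cap I)/\varepsilon$, and let $\psi_t(Y)=2W_t(Y)-1$. Rescaling $u$ does not change $W$.

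The functional $W$ is the explicit form of two-sided Skorokhod reflection (Kruk et al., 2007; Andersen and Mandjes, 2009). Identities like the following are used for loss rates of reflected processes (Asmussen and Pihlsgård, 2007).

**Lemma 2.2.** *We have*
$$\Psi_\varepsilon(Y)=\frac{N(I)}\varepsilon+\int_I\psi_t(Y)\,dY(t)-R,\qquad 0\le R\le\varepsilon+\frac{U_\varepsilon(Y)}{\varepsilon}.$$

*Proof.* Let $y(t)=Y([t_0,t])$, let $U(t)$ be $U_\varepsilon$ for the restriction of $Y$ to $[t_0,t]$, and put $L(t)=\sup_{s\le t}(U(s)-y(s))$. Splitting off the last interval gives
$$U(t)=\max\Big\{0,\ \sup_{s\le t}\big(y(s)+L(s)-\varepsilon\big)\Big\}.$$
Hence $V=y+L-U$ takes values in $[0,\varepsilon]$, the measure $dL$ is carried by $\{V=0\}$, and $dU$ is carried by $\{V=\varepsilon\}$. The jumps satisfy $0\le\Delta U\le\Delta y$, so $L$ is continuous.

We claim that
$$V(t)=\sup_{s\le t}\min\Big\{y(t)-y(s),\ \varepsilon+\inf_{s\le r\le t}\big(y(t)-y(r)\big)\Big\}.$$
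If $U(s)=U(t)$, then $V(t)\ge y(t)-y(s)$. Otherwise the first $r$ with $U(r)=U(t)$ lies in $(s,t]$ and has $V(r)=\varepsilon$, so $V(t)\ge\varepsilon+y(t)-y(r)$. This proves "$\ge$".

Conversely, let $s_0$ be the first point with $L(s_0)=L(t)$. Then $s_0=t_0$ or $V(s_0-)=0$. For $s\le r\le t$ we have $V(t)\le V(r)+y(t)-y(r)+L(t)-L(s)$. Taking $s=t_0$ or $s\uparrow s_0$ proves "$\le$". In particular $V(t-)=\varepsilon W_t(Y)$.

Finally, $\Delta V+\Delta U=1$ at each atom, so the change of variables formula for $V^2$ gives
$$V(t_1)^2=2\int_I V(t-)\,dY(t)-2\varepsilon U(t_1)+\sum_{\text{atoms}}\big(1-(\Delta U)^2\big).$$
The assertion follows with $R=\big(V(t_1)^2+\sum(\Delta U)^2\big)/\varepsilon$. ∎

We also need to know how $W$ responds to small perturbations; see Mandelbaum and Ramanan (2010) for derivatives of reflection maps in general. Let $B$ be standard Brownian motion, and put $\Lambda(\mu)=\coth\mu-1/\mu$ with $\Lambda(0)=0$.

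**Lemma 2.3.**

1. *$W$ is 1-Lipschitz for the supremum norm. If $z$ has oscillation at least $2$ on $[0,T]$, then $|W(z')-W(z)|\le2\sup_{[0,T]}|z'-z|$ for every $z'$.*
2. *For almost every path $B$ there is $A\in(0,\infty)$ with the following property. For every $\eta>0$, if $z$ and $z'$ are close enough to $B$ locally uniformly, then $W(z')-W(z)$ lies between the infimum and the supremum of $z'-z$ over $\{|u-A|\le\eta\}$.*
3. *$W(B)$ is uniform on $[0,1]$, $\ 2EW(u\mapsto B(u)+\mu u)-1=\Lambda(\mu)$, and $EA=1/6$.*

*Proof.* 1. The first statement is clear. If the oscillation on $[0,T]$ is at least $1$, then the supremum over $u\le T$ in the definition of $W$ is at least $1+\inf_{[0,T]}z$. This bounds all later terms, so $W(z)$ depends only on $z|_{[0,T]}$. If $\sup_{[0,T]}|z'-z|\le1/2$, this applies to both paths. Otherwise the bound is trivial.

2. Stop $B$ when its range reaches $1$. One extremum is attained at the stopping time. Let $A$ be the almost surely unique location of the other one. The range is less than $1$ until some time after $A$, and exceeds $1$ immediately after the stopping time. Hence, for small $\eta$ and $z$ near $B$,
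$$W(z)=\sup_{|u-A|\le\eta}z(u)\qquad\text{or}\qquad W(z)=1+\inf_{|u-A|\le\eta}z(u),$$
according as $A$ is the location of the maximum or of the minimum.

3. For $0<x<1$, we have $W(z)>x$ exactly when $z$ exceeds $x$ before its running infimum reaches $x-1$. For Brownian motion with drift $\mu$ this has probability $(1-e^{-2\mu(1-x)})/(1-e^{-2\mu})$, or $1-x$ if $\mu=0$. Integration over $x$ gives the mean. Differentiating at $\mu=0$, using part 2 for the derivative and part 1 for domination, gives $2EA=\Lambda'(0)=1/3$. ∎

## 3 The expected discrepancy

From now on, $K$ is Lipschitz continuous, supported in $[-1,1]$ and of order $\ell\ge2$, with
$$\gamma_K:=2K(0)-\|K\|_2^2>0 .$$
The last condition holds for every nonnegative kernel that is maximal at zero. We put
$$p=\int_If,\qquad S=\{t\in I:f(t)>0\},\qquad J=\int_S\frac{(f^{(\ell)})^2}{f},$$
and write $|S|$ for the Lebesgue measure of $S$. We assume one of the following.

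* **(A)** $I$ is compact. On a neighbourhood of $I$, $f$ is $C^\ell$ and $\mathbb 1_{\{f>0\}}(f^{(\ell)})^2/f$ is integrable. Moreover $J>0$, and for no $h>0$ does the positive part $f_h^+$ coincide with $f$ on $I$.
* **(B)** $I=\mathbb R$, $f\in C^\ell(\mathbb R)$ has compact support, and $J<\infty$.

The identity $f_h=f$ cannot hold on all of $\mathbb R$. It would force the Fourier transform of $K$ to equal $1$ near zero, contradicting $c_K\neq0$. Hence (A) holds on every nondegenerate compact interval for positive real-analytic densities, such as the Cauchy density and finite normal mixtures. Condition (B) holds for beta densities with both parameters greater than $2\ell$.

It suffices to give the proofs under (A). Under (B), let $I'$ be a compact interval containing the $h_1$-neighbourhood of the support, where $h_1=\|K\|_\infty/\|f\|_\infty$. Then $I'$ satisfies (A). Indeed, for $h>h_1$ we have $\|f_h\|_\infty<\|f\|_\infty$. For $h\le h_1$, equality of $f_h^+$ and $f$ on $I'$ would give $f_h=f$ everywhere, since both functions have integral one. Distances and losses on $\mathbb R$ equal those on $I'$ for $h\le h_1$. For larger $h$ they are at least as large, and we need only lower bounds there.

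Let $Y^h$ be the signed measure with distribution function $n(F_n-\hat F_n^h)$. Then $n\,d_k(F_n,\hat F_n^h)=D_k(Y^h)$. Positive constants $c,C$ may change from line to line.

We first collect some estimates for small $h$ and $t\in I$. Put
$$\bar f(t)=\sup_{|s-t|\le2h}f(s),\qquad q(t)=\frac1h\int_{t-2h}^{t+2h}\mathbb 1_{\{f>0\}}\frac{(f^{(\ell)})^2}f .$$
As $h\to0$, $q$ converges in $L_1(I)$ to $4\cdot\mathbb 1_S(f^{(\ell)})^2/f$, so it is uniformly integrable.

Since $f$ is nonnegative and $C^2$, its square root is Lipschitz near $I$. Also $f^{(\ell)}=0$ almost everywhere on $\{f=0\}$. Taylor's formula and the Cauchy–Schwarz inequality therefore give
$$\sqrt{\bar f(t)}\le\sqrt{f(t)}+Ch,\qquad \sup_{|s-t|\le h}|f_h(s)-f(s)|\le Ch^\ell\sqrt{q(t)\bar f(t)}. \tag{2}$$
Integration by parts bounds $|\hat f_h(s)-f_h(s)|$, for $|s-t|\le h$, by $C/h$ times the oscillation of $F_n-F$ on $[t-2h,t+2h]$. The inequalities of Doob and Rosenthal then yield
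$$\Big\|\sup_{|s-t|\le h}|\hat f_h(s)-f_h(s)|\Big\|_{L_j(P)}\le C\sqrt{\frac{\bar f(t)}{nh}} \tag{3}$$
for $j=2$, and also for $j=8$ if $nh\bar f(t)\ge1$.

**Theorem 3.1.** *Let $k,h,\varepsilon$ be deterministic sequences with $k=o(\sqrt n)$, $kh\to\infty$, $kh^3\to0$, $\varepsilon\asymp\sqrt{n/k}$ and $\varepsilon h^\ell=O(1)$. Put*
$$\theta=\varepsilon h^\ell,\qquad\rho=\frac{\varepsilon^2}{nh},\qquad\sigma^2=\theta^2+\rho,\qquad\mu(t)=-\theta c_K\frac{f^{(\ell)}(t)}{f(t)} .$$
*Then*
$$E\Psi_\varepsilon(Y^h)=\frac n\varepsilon\Big\{p+\int_Sf\mu\Lambda(\mu)-\frac{\gamma_K|S|}3\rho+o(\sigma^2)\Big\}+o(\sqrt n).$$
*If $\theta\to0$, the integral equals $\frac13c_K^2J\theta^2+o(\theta^2)$.*

*Proof.* The assumptions give $\rho\to0$, $h^2=o(\rho)$ and $\varepsilon^{-2}=o(\rho)$. The last assertion follows by dominated convergence, since $0\le\mu\Lambda(\mu)\le\mu^2/3$. For the first, it suffices to prove
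$$E\int_I\psi_t(Y^h)\,dY^h(t)=\frac n\varepsilon\Big\{\int_Sf\mu\Lambda(\mu)-\frac{\gamma_K|S|}3\rho+o(\sigma^2)\Big\}. \tag{4}$$
Indeed, $EY^h(I)=O(nh^\ell)=O(n/\varepsilon)$. So (4) and Lemma 2.2 imply $EU_\varepsilon=O(n/\varepsilon)$, and then $ER=O(\varepsilon+k)=o(\sqrt n)$.

*Step 1: leaving out one observation.* Write $Y^h=\sum_i\xi_{X_i}$ with $\xi_y=\delta_y-K_h(t-y)\,dt$. Let $Y'$, $N'$ and $\hat f'$ be the residual measure, counting measure and kernel estimate of the first $n-1$ observations. Put
$$e(t,y)=E[\psi_t(Y'+\xi_y)-\psi_t(Y')].$$
By Lemma 2.3, $|e|\le C/\varepsilon$. By exchangeability, the left side of (4) equals $n\int_I(T_1+T_2)$, where
$$T_1(t)=(f-f_h)(t)\,E\psi_t(Y'),\qquad T_2(t)=f(t)e(t,t)-\int K_h(t-y)f(y)e(t,y)\,dy .$$
We may discard $T_1$ on $[t_0,t_0+h]$, because $\varepsilon\int_{t_0}^{t_0+h}|T_1|\le C\theta h=o(\sigma^2)$. With this convention we shall show
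$$\varepsilon(|T_1|+|T_2|)\le C\sigma^2(1+q)\quad\text{on } I, \tag{5}$$
and then find the pointwise limits.

If $f(t)<\rho$, then $\bar f(t)\le C\rho$, and (5) follows from (2). If $f(t)=0$, then $\bar f(t)\le Ch^2$, and (5) holds with $o(1)$ in place of $C$.

*Step 2: domination where $f(t)\ge\rho$.* Here $f(s)/f(t)\to1$ uniformly for $|s-t|\le2h$. Introduce
$$\lambda=\frac{\varepsilon^2}{nf(t)},\qquad H=\frac h\lambda=\frac{f(t)}\rho\ge1,\qquad r=\sigma\sqrt{\frac{1+q(t)}{f(t)}},$$
and note that $1/H\le r^2$. For $0\le u\le H$ let $I_u=[t-u\lambda,t)$, $\pi(u)=\int_{I_u}f$, and
$$z(u)=\frac{Y'(I_u)}\varepsilon,\qquad z_0(u)=\frac{N'(I_u)-(n-1)\pi(u)}{\varepsilon(1-\pi(u))}.$$
Extend $z_0$ as a constant beyond $H$. It is a martingale with jumps at most $2/\varepsilon$. With $m(s)=\varepsilon(f-\hat f')(s)/f(t)$ we have
$$z(u)-z_0(u)=\frac{n-1}n\int_0^um(t-v\lambda)\,dv-\pi(u)z_0(u). \tag{6}$$
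Thus $|z(u)-z_0(u)|\le Gu$ on $[0,H]$, where
$$G=\sup_{[t-h,t]}|m|+\frac{2\varepsilon^2}n\sup|z_0| .$$
The second term has $L_8$-norm at most $C\varepsilon^2\sqrt H/n=Ch\sqrt{\rho f(t)}$. Together with (2) and (3), this gives $\|G\|_{L_8}\le Cr$.

Let $\tau$ be the first integer $j\in[1,H]$ with $|z_0(j)-z_0(j-1)|\ge4$. Let $\mathcal N$ be the event that there is none, and put $\tau=H$ on $\mathcal N$. As long as at most $n/2$ observations have been met, the next increment is conditionally a centred binomial variable with variance of order $\varepsilon^2\to\infty$, divided by about $\varepsilon$. Its modulus therefore exceeds $4$ with probability at least $c$. Since $P(N'(I_H)>n/2)\le e^{-cn}$ and $H\le n$,
$$P(\tau>u)\le Ce^{-cu},\qquad P(\mathcal N)\le Ce^{-cH},\qquad\|G\tau\|_{L_4}\le Cr .$$

For $0<x<1$, stop $z_0$ when it exceeds $x$, when its running infimum reaches $x-1$, or at time $H$. Optional stopping gives $P(W(z_0)>x)=1-x+O(\varepsilon^{-1}+e^{-cH})$. Using this and Lemma 2.3(1), we obtain for $t\ge t_0+h$
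$$2EW(z_0)-1=O(\varepsilon^{-1}+e^{-cH}),\qquad|W_t(Y')-W(z_0)|\le2G\tau+\mathbb 1_{\mathcal N}. \tag{7}$$
Hence $|E\psi_t(Y')|\le Cr$. By (2), this proves (5) for $T_1$.

Let $\Omega_0=\mathcal N^c\cap\{G\tau\le1/2\}$. Then $P(\Omega_0^c)\le C\min(1,r^4)$, and on $\Omega_0$ the path $z$ has oscillation at least $3$ on $[0,\tau]$. Add to $Y'$ first the smooth part of $\xi_y$ and then its atom. By Lemma 2.3(1), on $\Omega_0$ these two operations change $\psi_t$ by at most
$$\frac{C\tau}{\varepsilon H}\qquad\text{and}\qquad\frac C\varepsilon\,\mathbb 1\{0<t-y\le\tau\lambda\}, \tag{8}$$
respectively. The bounds remain valid if $t-\tau\lambda<t_0$, because the backward paths are constant once they have reached $t_0$. It follows that
$$\varepsilon|T_2|\le Cf(t)\big(H^{-1}+P(\Omega_0^c)\big)\le Cf(t)r^2,$$
which completes the proof of (5).

*Step 3: pointwise limits.* Passing to a subsequence, we may assume that $\theta$ and $\theta/\sigma$ converge. Fix an interior point $t$ with $f(t)>0$. Then $H\to\infty$, $r=O(\sigma)$, and $z_0$ converges weakly to $B$, locally uniformly.

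We have $Em(t)=\mu(t)+o(\theta)$. For bounded $v$, the difference $m(t-v\lambda)-m(t)$ has mean $o(\theta)$ and, as $K$ is Lipschitz, variance $O(\rho/H^2)$. So (6) gives
$$z(u)-z_0(u)=u\,m(t)+o_P(\sigma) \tag{9}$$
locally uniformly in $u$. The covariance of $z_0(u)$ and $(m(t)-Em(t))/\sqrt\rho$ is $O(\sqrt\rho)$. By the Lindeberg theorem, $z_0$ and this variable converge jointly to $(B,Z)$, where $Z$ is centred normal and independent of $B$.

Suppose first that $\lim\theta>0$. Then $z$ converges to Brownian motion with drift $\lim\mu(t)$, so $E\psi_t(Y')=\Lambda(\mu(t))+o(1)$. With probability arbitrarily close to one, $z$ has oscillation at least $3$ on a sufficiently long fixed interval. Arguing as for (8) gives $\varepsilon e(t,t-vh)\to0$ for every $v$, and hence $\varepsilon T_2\to0$.

Suppose now that $\theta\to0$. By (9), Lemma 2.3(2) and Skorokhod's representation theorem,
$$\frac{W_t(Y')-W(z_0)}\sigma\ \Longrightarrow\ \Big(\lim\frac{\mu(t)}\sigma+Z\lim\frac{\sqrt\rho}\sigma\Big)A .$$
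By (7), the left side is bounded in $L_4$, and $2EW(z_0)-1=o(\sigma)$. Since $EA=1/6$ and $Z$ is independent of $A$, we get $E\psi_t(Y')=\mu(t)/3+o(\sigma)$.

In computing $\varepsilon T_2$ we may restrict all expectations to $\Omega_0$, at a cost of $O(\sigma^4)$. There are two effects.

* For $y=t-vh$, the smooth part of $\xi_y$ adds $-(\varepsilon H)^{-1}\int_0^uK(v-w/H)\,dw$ to the path. By Lemma 2.3(2) and (8), its expected effect on $\psi_t$ is $(\varepsilon H)^{-1}\big(-2K(v)EA+o(1)\big)$.
* For $y=t-v\lambda$ with $v>0$, the atom adds $\varepsilon^{-1}\mathbb 1\{u\ge v\}$. Its expected effect is $\varepsilon^{-1}\big(2P(A>v)+o(1)\big)$ for almost every $v$. For $y\ge t$ the atom has no effect.

The bounds (8) and the exponential tail of $\tau$ allow us to integrate these limits over $v$. Since $f(t)/H=\rho$,
$$\varepsilon T_2=\rho\Big(-\frac{K(0)}3+\frac{\|K\|_2^2}3-2K(0)\int_0^\infty P(A>v)\,dv\Big)+o(\sigma^2)=-\frac{\gamma_K\rho}3+o(\sigma^2).$$

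In both cases, therefore,
$$\varepsilon(T_1+T_2)=f\mu\Lambda(\mu)-\gamma_K\rho/3+o(\sigma^2)$$
almost everywhere on $S$. By (5) and the uniform integrability of $q$, we may integrate this over $S$. By Step 1, the set $I\setminus S$ contributes $o(\sigma^2)$. This proves (4). ∎

## 4 Rates and constants for the bandwidths

Let $b_n=n^{-1/(2\ell+1)}$ be the optimal order of the bandwidth, and define
$$\Delta(x)=c_K^2Jx^{2\ell}-\frac{\gamma_K|S|}x,\qquad x_*=\Big(\frac{\gamma_K|S|}{c_K^2J}\Big)^{1/(2\ell+1)} .$$
The function $\Delta$ is increasing and vanishes at $x_*$. In this section we consider orders and thresholds with
$$kb_n\to\infty,\qquad kb_n^2\log n\to0,\qquad s(n)=2\sqrt{\frac{pk}n}+O\Big(\sqrt{\frac{\log n}n}\Big)\ \text{ a.s.} \tag{10}$$
One such threshold is $2\sqrt{k\hat p/n}$, where $\hat p$ is the fraction of observations in $I$. For $I=\mathbb R$, the law of $d_k(F_n,F)$ does not depend on $F$, and Theorem 5.1 will show that each of its fixed quantiles also qualifies.

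Large bandwidths are excluded by the argument used for fixed $k$.

**Lemma 4.1.** *For all $h>0$ and $k\ge1$,*
$$d_k(F_n,\hat F_n^h)\ge c\min(h^\ell,1)-C\|F_n-F\|_\infty .$$

*Proof.* The left side is at least $d_1(F,F_h)-2(1+\|K\|_1)\|F_n-F\|_\infty$. By (A), $d_1(F,F_h)$ is positive, and it is continuous in $h$. It tends to $p$ as $h\to\infty$. As $h\to0$, it is asymptotic to $|c_K|h^\ell$ times the oscillation of $f^{(\ell-1)}$ on $I$, which is positive because $J>0$. ∎

**Theorem 4.1.** *Under (10), the following hold almost surely.*

1. *Uniformly for $x$ in compact subsets of $(0,\infty)$,*
$$d_k(F_n,\hat F_n^{xb_n})=2\sqrt{\frac{pk}n}+\frac1{3b_n}\sqrt{\frac p{nk}}\,\big(\Delta(x)+o(1)\big).$$
2. *For large $n$, $\hat h$ is the largest solution of $d_k(F_n,\hat F_n^h)=s(n)$, and $\hat h/b_n\to x_*$.*

*Proof.* Put $\varepsilon_0=\sqrt{np/k}$ and $w_n=\varepsilon_0/b_n$. By (10),
$$\varepsilon_0+\sqrt{n\log n}=o(w_n),\qquad w_n=o(n/\varepsilon_0),\qquad ns(n)=2\sqrt{npk}+o(w_n).$$
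By Lemma 4.1 there is $C_1$ such that, almost surely for large $n$, the discrepancy exceeds $s(n)$ for all $h\ge\bar h:=C_1(k/n)^{1/(2\ell)}$. Note that $\bar h/b_n\to\infty$. Also $\bar h\le C_1b_n^{3/4}$, so $k\bar h^3\to0$.

Replacing one observation changes $\Psi_\varepsilon(Y^h)$ by at most $2+2\|K\|_1$. On $n^{-1}\le h\le1$ and $1\le\varepsilon\le n$, this function has Lipschitz constants polynomial in $n$. McDiarmid's inequality on a polynomial grid and the Borel–Cantelli lemma give, almost surely,
$$\sup_{h,\varepsilon}|\Psi_\varepsilon(Y^h)-E\Psi_\varepsilon(Y^h)|=O(\sqrt{n\log n})=o(w_n).$$
Fix $x_0>0$ and $M>1$. Theorem 3.1 applies to every sequence with $x_0b_n\le h\le\bar h$ and $\varepsilon_0/M\le\varepsilon\le M\varepsilon_0$. Its expansion therefore holds uniformly on this set, and it holds for $\Psi_\varepsilon(Y^h)$ itself up to $o(w_n)$.

Let $k'\in\{k-2,k+1\}$ and consider the convex function $\varepsilon\mapsto\Psi_\varepsilon(Y^h)+k'\varepsilon$. At $\varepsilon_0$ it is eventually at most $C_2\sqrt{npk}$, with $C_2$ independent of $M$. At $\varepsilon_0/M$ and at $M\varepsilon_0$ it is eventually at least $M\sqrt{npk}$. We choose $M>C_2$. The infima in Lemma 2.1 can then be restricted to $[\varepsilon_0/M,M\varepsilon_0]$.

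1. For $h=xb_n$ we have $\theta\to0$, and
$$\Psi_\varepsilon(Y^h)+k'\varepsilon=\frac{np}\varepsilon+\Big(k+\frac{\Delta(x)}{3b_n}\Big)\varepsilon+o(w_n).$$
The minimum over $\varepsilon$ is $2\sqrt{npk}+w_n\big(\Delta(x)/3+o(1)\big)$, as claimed.

2. Fix $x>x_*$. We claim that, for large $n$,
$$\Psi_\varepsilon(Y^h)\ge np/\varepsilon+cw_n$$
throughout $xb_n\le h\le\bar h$ and $\varepsilon_0/M\le\varepsilon\le M\varepsilon_0$. It suffices to check this along sequences on which $\theta$ converges.

If $\theta\to0$, we use $\theta^2/\rho=nh^{2\ell+1}\ge x^{2\ell+1}$. It shows that the expression in braces in Theorem 3.1 exceeds $p+c\theta^2$, and $n\theta^2/\varepsilon\ge cw_n$. If $\lim\theta>0$, that expression exceeds $p+c$, and $w_n=o(n/\varepsilon)$. This proves the claim.

By Lemma 2.1, the discrepancy therefore exceeds $s(n)$ for all $h\ge xb_n$. By part 1, it is eventually below $s(n)$ at $h=x'b_n$ for each $x'<x_*$. It is continuous in $h$, and the assertion follows. ∎

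The density enters $x_*$ only through $|S|/J$. The same ratio determines the optimal bandwidth for the Hellinger loss and its risk,
$$\mathcal L_n(h)=\int_I\Big(\sqrt{\hat f_h^+}-\sqrt f\Big)^2,\qquad\mathcal R_n(h)=E\mathcal L_n(h).$$
Define
$$h_{opt}=\Big(\frac{\|K\|_2^2|S|}{2\ell c_K^2J}\Big)^{1/(2\ell+1)}b_n,\qquad\tilde h=\Big(\frac{\|K\|_2^2}{2\ell\gamma_K}\Big)^{1/(2\ell+1)}\hat h .$$

**Theorem 4.2.** *Assume (10), and suppose that $\ell=2$ or that $f>0$ on $I$. Then, almost surely,*
$$\frac{\tilde h}{h_{opt}}\to1\qquad\text{and}\qquad\frac{\mathcal R_n(\tilde h)}{\inf_{h>0}\mathcal R_n(h)}\to1 .$$
*Moreover, $\mathcal L_n(\tilde h)-\mathcal L_n(h_{opt})=o_P(\inf_h\mathcal R_n(h))$.*

*Proof.* The first limit follows from Theorem 4.1. Fix $x>0$ and $\eta_n\to0$, and let $\mathcal H_n=\{h:|h/(xb_n)-1|\le\eta_n\}$. We show that
$$b_n^{-2\ell}\mathcal R_n(xb_n)\to\frac14\Big(c_K^2Jx^{2\ell}+\frac{\|K\|_2^2|S|}x\Big),\qquad E\sup_{h\in\mathcal H_n}|\mathcal L_n(h)-\mathcal L_n(xb_n)|=o(b_n^{2\ell}). \tag{11}$$

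Define $\bar f$ and $q$ with bandwidth $xb_n$. Then
$$\bar f\le C(f+b_n^{2\ell}q)\quad\text{on } I. \tag{12}$$
This is clear if $f>0$ on $I$. If $\ell=2$, Taylor's formula for $f(t+s)+f(t-s)$ and nonnegativity give $\bar f\le2f+Cb_n^2\sqrt{q\bar f}$, which implies (12).

Put $g_n(t)=\sup_{h\in\mathcal H_n}|\hat f_h(t)-f(t)|$. The arguments for (2) and (3) give $Eg_n^2\le Cb_n^{2\ell}(1+q)\bar f$. The integrand of $\mathcal L_n(h)$ is at most $\min(g_n^2/f,g_n)$. Use the first bound where $f\ge b_n^{2\ell}(1+q)$ and the second elsewhere. By (12), the expected supremum of the integrand is then at most $Cb_n^{2\ell}(1+q)$. On $\{f=0\}$ it is at most $C\bar f\le Cb_n^{2\ell}q$, whose integral over that set is $o(b_n^{2\ell})$.

At a fixed $t\in S$, the variables $b_n^{-\ell}g_n(t)$ have bounded fourth moments, and
$$b_n^{-\ell}\sup_{h\in\mathcal H_n}|\hat f_h(t)-\hat f_{xb_n}(t)|\to0\quad\text{in } L_2 .$$
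The latter follows from Taylor's formula and integration by parts, since the total variation of the function $K_y-K$ tends to zero as $y\to1$. Linearizing the square root and inserting the usual bias and variance gives the pointwise versions of (11). Uniform integrability then gives (11).

The limit in (11) is minimal at $x=h_{opt}/b_n$. It remains to show that $b_n^{-2\ell}\mathcal R_n(h_n)\to\infty$ whenever $h_n/b_n$ tends to $0$ or $\infty$. Along subsequences there are three cases.

* If $nh_n$ is bounded, then at each $t\in S$ we have $\hat f_{h_n}(t)=0$ with probability bounded away from zero.
* If $h_n\to0$ and $nh_n\to\infty$, take $t\in S$ with $f^{(\ell)}(t)\ne0$. The estimate is asymptotically normal, and either its bias or its standard deviation is of larger order than $b_n^\ell$.
* If $h_n\to h\in(0,\infty]$, then $\hat f_{h_n}^+$ converges pointwise in probability to $f_h^+$, where $f_\infty=0$. By (A), this limit differs from $f$ on a subset of $I$ of positive measure.

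In each case Fatou's lemma gives the claim. The remaining assertions now follow from (11) and $\tilde h/h_{opt}\to1$. ∎

**Example 4.1.** For the Epanechnikov kernel $K(u)=\frac34(1-u^2)^+$ we have $c_K=1/10$, $\|K\|_2^2=3/5$ and $\gamma_K=9/10$. Condition (10) requires $n^{1/5}\ll k\ll n^{2/5}/\log n$. For every density satisfying (A) or (B),
$$\hat h\sim\Big(\frac{90|S|}{nJ}\Big)^{1/5}=6^{1/5}h_{opt}.$$
Without the correction factor, the risk is asymptotically $2\cdot6^{-1/5}\approx1.40$ times the minimum.

Since $h_{opt}/b_n<x_*$, Theorem 4.1(1) also applies to the coverage question of Hjort and Walker (2001). Under (B), the optimally smoothed estimate almost surely eventually lies inside the Kuiper confidence ball of any fixed level.

## 5 Limit distribution and admissible orders

For orders of size $b_n^{-2}$ or more, the fluctuations of the noise are no longer negligible. We now identify them. The variance $1/3$ agrees with the one found by Łochowski and Miłoś (2013) for Brownian motion.

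**Theorem 5.1.** *Let $k\to\infty$ and $k=o(\sqrt n)$.*

1. *$\sqrt n\,d_k(F_n,F)-2\sqrt{pk}$ converges in distribution to $N(0,p/3)$.*
2. *If also $kb_n^2\to\kappa\in(0,\infty]$ and $kb_n^3\to0$, then for every $x>0$,*
$$\sqrt n\,\big\{d_k(F_n,\hat F_n^{xb_n})-d_k(F_n,F)\big\}\ \xrightarrow{P}\ \tfrac13\sqrt{p/\kappa}\;\Delta(x).$$

*Proof.* Let $Y^0$ have distribution function $n(F_n-F)$. It is the sum of the measures $\xi_{X_i}$, where now $\xi_y=\delta_y-f\,dt$. Let $Y$ be $Y^0$ or, in part 2, $Y^h$ with $h=xb_n$. Let $\varepsilon\sim\varepsilon_0=\sqrt{np/k}$. Define $\widetilde W_t$ like $W_t$, using the intervals $(t,t+u]$.

*Step 1: local limits.* At an interior point $t$ with $f(t)>0$, the forward and backward paths on the scale $\varepsilon_0^2/(nf(t))$ converge to independent Brownian motions. For $Y^h$ we use here that $G\to0$ in probability, with $G$ as in the proof of Theorem 3.1. The paths for different choices of $Y$ and $\varepsilon$, with or without $X_n$, differ locally uniformly by $o_P(1)$.

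By Lemma 2.3, $W_t$ and $\widetilde W_t$ are asymptotically independent and uniform, and they depend on these choices only up to $o_P(1)$. The same holds at the points $t+vh$. The relevant covariances vanish in the limit. So the limits at two distinct fixed points are independent, as are those at $t+vh$ and $t+v'h$ for $v\ne v'$. They are also independent of the finite-dimensional limits of $\sqrt n(F_n-F)$.

*Step 2: the true distribution.* Let $\mathcal M$ be the compensated counting process of the sample. Then
$$\int_I\psi_t(Y^0)\,dY^0=\int_I\psi_t(Y^0)\,d\mathcal M-n\int_I\psi_t(Y^0)\,\frac{F_n-F}{1-F}\,dF .$$
The last term has second moment $o(n)$, by Step 1 and dominated convergence. The dominating function is the product of $\sqrt{F/(1-F)}$ at the two arguments, which is integrable for $dF\otimes dF$.

The integrand $\psi_t$ is predictable. So the first term is the terminal value of a martingale with jumps at most $1$ and predictable variation
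$$n\int_I\psi_t^2\,\frac{1-F_n}{1-F}\,dF=\frac{np}3+o_P(n),$$
again by Step 1. In Lemma 2.2 we have $ER=O(\varepsilon+k)=o(\sqrt n)$ as before, and $N(I)/\varepsilon$ has variance $o(n)$. Using the martingale central limit theorem, we obtain
$$E\Psi_\varepsilon(Y^0)=\frac{np}\varepsilon+o(\sqrt n),\qquad\zeta_n:=\frac{\Psi_{\varepsilon_0}(Y^0)-E\Psi_{\varepsilon_0}(Y^0)}{\sqrt n}\Longrightarrow N(0,p/3).$$

*Step 3: the fluctuations are common to all choices.* We show that
$$\operatorname{Var}\big(\Psi_\varepsilon(Y)-\Psi_{\varepsilon_0}(Y^0)\big)=o(n). \tag{13}$$
By the proof of Lemma 2.2, $\varepsilon W_t=V(t-)$ is the gain in $U_\varepsilon$ on $[t_0,t)$ from allowing one interval ending at $t$ without penalty. Hence the best value of $Y(Q)-\varepsilon\#Q$ among sets containing $t$ exceeds the best value among sets omitting $t$ by
$$\varepsilon(W_t+\widetilde W_t-1)+Y(\{t\}).$$

Let $Y'=Y-\xi_{X_n}$, and let $\chi_t$ be the sign of $W_t(Y')+\widetilde W_t(Y')-1$. Let $Q'$ and $Q$ be maximizing sets for $Y'$ and $Y'+\xi_y$. Then $s_{Q'}(t)=s_Q(t)=\chi_t$ unless $|W_t(Y')+\widetilde W_t(Y')-1|\le C/\varepsilon$. At the points considered in Step 1, this exception has probability tending to zero. Furthermore,
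$$\int_I s_{Q'}\,d\xi_y\le\Psi_\varepsilon(Y'+\xi_y)-\Psi_\varepsilon(Y')\le\int_I s_Q\,d\xi_y .$$
By Step 1, the signs $\chi_t$ at distinct points are asymptotically centred and independent. So their integral against the smooth part of $\xi_y$ tends to zero in $L_2$. For $F$-almost every $y$, the increment above therefore equals $\chi_y\mathbb 1_I(y)+o_P(1)$.

The increments are bounded, and $\chi_y$ is the same for $(Y,\varepsilon)$ and $(Y^0,\varepsilon_0)$ with probability tending to one. Omitting $X_n$ thus changes the difference in (13) by $o(1)$ in $L_2$. The Efron–Stein inequality proves (13).

*Step 4: minimizing over $\varepsilon$.* Put $\varepsilon=\varepsilon_0(1+uk^{-1/4})$ and $k'\in\{k-2,k+1\}$. By Step 2, (13) and Theorem 3.1, for each fixed $u$,
$$n^{-1/2}\big(\Psi_\varepsilon(Y)+k'\varepsilon\big)-2\sqrt{pk}-\zeta_n\ \xrightarrow{P}\ \sqrt p\,u^2+\beta .$$
Here $\beta=0$ for $Y^0$, and $\beta=\frac13\sqrt{p/\kappa}\,\Delta(x)$ for $Y^h$. The left side is convex in $u$, so the convergence is locally uniform in probability and the infimum converges to $\beta$. Lemma 2.1 gives both assertions. ∎

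It follows that neither exponent in (10) can be improved. Let $\Phi$ be the standard normal distribution function.

**Corollary 5.1.**

1. *If $kb_n\to0$ and $s(n)=O(\sqrt{k/n})$, then $\hat h/b_n\to0$ in probability.*
2. *Under the conditions of Theorem 5.1(2), let $s(n)=2\sqrt{pk/n}+(a+o_P(1))/\sqrt n$ with $a\in\mathbb R$. Then, for every $x>0$,*
$$\liminf_{n\to\infty}P(\hat h\ge xb_n)\ge\Phi\Big(a\sqrt{3/p}-\frac{\Delta(x)}{\sqrt{3\kappa}}\Big)>0 .$$
*In particular, $\hat h/b_n$ does not converge in probability to a finite constant. If $\kappa=\infty$, it is not even bounded in probability.*

*Proof.* 1. Lemma 4.1 gives $\hat h=O_P((k/n)^{1/(2\ell)})$, and $(k/n)^{1/(2\ell)}=(kb_n)^{1/(2\ell)}b_n$.

2. If $d_k(F_n,\hat F_n^{xb_n})\le s(n)$, then $\hat h\ge xb_n$. By Theorem 5.1, the probability of the former event converges to the stated bound. ∎

## 6 Conclusions

A goodness-of-fit test of fixed level can select a kernel bandwidth of the optimal order, provided that the order of the Kuiper distance grows at a suitable rate. The selected bandwidth is then a known multiple of the Hellinger-optimal one, and the level of the test has no first order effect. For second order kernels the admissible orders lie between $n^{1/5}$ and $n^{2/5}$. Smaller orders undersmooth, and orders just above this range oversmooth with positive probability.

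Our results do not cover the lower boundary $k\asymp b_n^{-1}$, the logarithmic gap below $b_n^{-2}$, or orders beyond the range of Theorem 5.1. The optimality concerns the Hellinger risk, not the $L_1$ or $L_2$ risk. We also make no claim for moderate samples. The proof needs both $1/(kb_n)$ and $\sqrt k\,b_n$ to be small, and for $\ell=2$ these cannot both be less than $n^{-1/15}$, so convergence may be slow.

## References

Andersen, L. N. and Mandjes, M. (2009). Structural properties of reflected Lévy processes. *Queueing Systems* 63, 301–322.

Asmussen, S. and Pihlsgård, M. (2007). Loss rates for Lévy processes with two reflecting barriers. *Math. Oper. Res.* 32, 308–321.

Blanchard, G., Hoffmann, M. and Reiß, M. (2018). Early stopping for statistical inverse problems via truncated SVD estimation. *Electron. J. Stat.* 12, 3204–3231.

Csűrös, M. (2004). Maximum-scoring segment sets. *IEEE/ACM Trans. Comput. Biol. Bioinform.* 1, 139–150.

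Davies, P. L. (1995). Data features. *Statist. Neerlandica* 49, 185–245.

Davies, P. L. and Kovac, A. (2004). Densities, spectral densities and modality. *Ann. Statist.* 32, 1093–1136.

Eggermont, P. P. B. and LaRiccia, V. N. (1996). A simple and effective bandwidth selector for kernel density estimation. *Scand. J. Statist.* 23, 285–301.

Hall, P. and Titterington, D. M. (1987). Common structure of techniques for choosing smoothing parameters in regression problems. *J. Roy. Statist. Soc. B* 49, 184–198.

Hjort, N. L. and Walker, S. G. (2001). A note on kernel density estimators with optimal bandwidths. *Statist. Probab. Lett.* 54, 153–159.

Kanazawa, Y. (1993). Hellinger distance and Kullback–Leibler loss for the kernel density estimator. *Statist. Probab. Lett.* 18, 315–321.

Kruk, Ł., Lehoczky, J., Ramanan, K. and Shreve, S. (2007). An explicit formula for the Skorokhod map on $[0,a]$. *Ann. Probab.* 35, 1740–1768.

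Łochowski, R. M. and Miłoś, P. (2013). On truncated variation, upward truncated variation and downward truncated variation for diffusions. *Stochastic Process. Appl.* 123, 446–474.

Mandelbaum, A. and Ramanan, K. (2010). Directional derivatives of oblique reflection maps. *Math. Oper. Res.* 35, 527–558.

Marron, J. S. (1985). An asymptotically efficient solution to the bandwidth problem of kernel density estimation. *Ann. Statist.* 13, 1011–1023.

Mildenberger, T. (2011). The discrepancy principle for choosing bandwidths in kernel density estimation. arXiv:1104.2190.

Morozov, V. A. (1966). On the solution of functional equations by the method of regularization. *Soviet Math. Dokl.* 7, 414–417.

Vapnik, V. N. (1998). *Statistical Learning Theory*. Wiley, New York.
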